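# Block cubic Newton without a bounded Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cubic Newton method reaches a gradient norm below $\epsilon$ in $\mathcal O(\epsilon^{-3/2})$ iterations on every function that is bounded below and has a Lipschitz continuous Hessian. The known bounds for its block coordinate versions also require the Hessian to be bounded. We determine the worst-case complexity of Cristofari's inexact block cubic Newton method when this requirement is dropped. With greedy selection, it is $\Theta(\epsilon^{-3})$ for single coordinates and $\Theta(\epsilon^{-6})$ as soon as blocks of two variables are allowed. With cyclic selection over three or more blocks, it is $\exp(\Theta(\epsilon^{-2}))$. The gradient always vanishes along a subsequence, but it can be unbounded even under greedy selection. Finally, multiplying the regularization parameter by the iteration counter reduces the complexity of both rules to $\mathcal O(\epsilon^{-3})$, and no choice of regularization parameters does better. All lower bounds use at most six variables.

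## 1 Introduction

Block coordinate descent methods change a few variables at a time, which keeps their subproblems small. The variables can be visited cyclically, drawn at random, or chosen greedily according to the size of the partial derivatives [9]. Small subproblems are especially attractive for the cubic Newton method [8], whose steps minimize a regularized second-order model.

Block versions of this method exist for all three rules. Random selection was studied in [5, 13]. For cyclic selection, Amaral et al. [1] proved that $\mathcal O(\epsilon^{-3})$ iterations bring the stationarity violation below $\epsilon$. Cristofari [3] introduced the *Inexact Block Cubic Newton* (IBCN) method and obtained $\mathcal O(\epsilon^{-2})$ with greedy selection.

The non-convex results all use a bound on the Hessian. It comes from a compact box in [1], from a Lipschitz continuous gradient in [13], and from an assumption on the initial level set in [3]. The full cubic Newton method needs no such bound. Neither does the proof in [3] that the gradient of the *selected block* falls below $\epsilon$ within $\mathcal O(\epsilon^{-3/2})$ iterations. This suggests the following question, which to our knowledge has not been considered:

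> *What does block cubic Newton guarantee for the whole gradient under the assumptions of cubic Newton alone?*

The difficulty is that a cubic step of length $h$ may lower the objective by only about $h^3$. In $k$ iterations the method can therefore travel a distance of order $k^{2/3}$, and the Hessian can grow by as much. This is harmless when the model contains the whole Hessian, but a block model ignores the coupling between blocks.

### 1.1 Main contributions

We answer the question with upper and lower bounds that match in their dependence on $\epsilon$ (Table 1).

- Greedy selection remains polynomial, but larger blocks can hurt. Single coordinates cost $\Theta(\epsilon^{-3})$ iterations, whereas blocks of two variables cost $\Theta(\epsilon^{-6})$.
- Cyclic selection costs $\exp(\Theta(\epsilon^{-2}))$ iterations. The advantage of greedy selection, a factor $\epsilon^{-1}$ between the bounds of [1] and [3], becomes exponential.
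- The conclusion $\nabla f(x_k)\to0$ of [3] fails, while $\liminf_k\|\nabla f(x_k)\|=0$ survives.
- A one-line modification, called IBCN$^+$, achieves $\mathcal O(\epsilon^{-3})$ for both rules and all block sizes. It needs neither $\epsilon$ nor any problem constant, and its order is optimal among all choices of the regularization parameters.

**Table 1.** Worst-case number of iterations to obtain $\|\nabla f(x_k)\|<\epsilon$.

| Method and selection | Known, bounded Hessian | This paper, no Hessian bound |
|---|---|---|
| IBCN, greedy, single coordinates | $\mathcal O(\epsilon^{-2})$ [3] | $\Theta(\epsilon^{-3})$ |
| IBCN, greedy, general blocks | $\mathcal O(\epsilon^{-2})$ [3] | $\Theta(\epsilon^{-6})$ |
| IBCN, cyclic, two blocks | $\mathcal O(\epsilon^{-3})$, cf. [1] | $\Theta(\epsilon^{-6})$ |
| IBCN, cyclic, three or more blocks | $\mathcal O(\epsilon^{-3})$, cf. [1] | $\exp(\Theta(\epsilon^{-2}))$ |
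| IBCN$^+$, greedy or cyclic | | $\Theta(\epsilon^{-3})$ |

Two other lines of work are close to ours. The first concerns gradient methods without a globally Lipschitz gradient. Zhang and Hong [12] observed that a line search along gradient-related directions stays within distance $\mathcal O(\epsilon^{-1})$ of the starting point until the gradient is small. Our upper bound for single coordinates uses this idea. Patel and Berahas [10] gave divergence examples for diminishing stepsizes.

The second concerns trust-region methods whose *model* Hessians grow like $k^p$ while the true gradient is Lipschitz continuous. Their sharp complexity is of order $\epsilon^{-2/(1-p)}$ for $p<1$ [7] and $\exp(\Theta(\epsilon^{-2}))$ for $p=1$ [4]. Our upper bound $\epsilon^{-6}$ is the same count with $p=2/3$. In our lower bounds, however, the matrices cannot be prescribed, since they must be the true Lipschitz continuous Hessians of a function that is bounded below. Moreover, our exponential bound occurs with $p=2/3$ and is caused by the selection rule.

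Section 2 fixes the assumptions and Section 3 describes the method. Section 4 contains the upper bounds and Section 5 the matching examples. Section 6 concludes.

## 2 Preliminaries and notations

We minimize a function $f\colon\mathbb R^n\to\mathbb R$ starting from a point $x_0$. Norms are Euclidean for vectors and spectral for matrices. The following is assumed throughout.

**Assumption 1.** The Hessian $\nabla^2f$ is Lipschitz continuous on $\mathbb R^n$ with constant $L$. Moreover, $f(x_0)-\inf f\le\Delta$ and $\|\nabla^2f(x_0)\|\le B_0$.

The last inequality concerns only the starting point, so it holds for some $B_0$ in every problem.

For $I\subseteq\{1,\dots,n\}$, let $U_I$ consist of the columns of the identity matrix indexed by $I$. We write $\nabla_If=U_I^T\nabla f$ and $\nabla^2_If=U_I^T\nabla^2f\,U_I$. We use the standard inequalities [8, Lemma 1]

$$\|\nabla f(x+y)-\nabla f(x)-\nabla^2f(x)y\|\le\tfrac L2\|y\|^2,\tag{1}$$

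$$\bigl|f(x+y)-f(x)-\nabla f(x)^Ty-\tfrac12y^T\nabla^2f(x)y\bigr|\le\tfrac L6\|y\|^3.\tag{2}$$

They imply that the Hessian is bounded *from below* on the initial level set.

**Lemma 1.** *If $f(x)\le f(x_0)$, then $\nabla^2f(x)+\nu\,\mathrm{Id}\succeq0$, where $\nu=2\Delta+L/3$.*

*Proof.* Take a unit vector $y$, with its sign chosen so that $\nabla f(x)^Ty\le0$. By (2),
$$-\Delta\le f(x+y)-f(x)\le\tfrac12y^T\nabla^2f(x)y+L/6.\qquad\square$$

## 3 The IBCN method and a variant

We recall the method of [3], with one change of notation: the index $k$ counts accepted steps only. Proposition 2 shows that this does not affect orders of complexity.

### 3.1 Block selection

Let $I_k$ be the block of the $k$th accepted step. We consider two rules.

- **Greedy rule.** For some $\theta\in(0,1]$, we have $\|\nabla_{I_k}f(x_k)\|\ge\theta\|\nabla f(x_k)\|$ for all $k$.
- **$N$-cyclic rule.** We have $I_k\cup\dots\cup I_{k+N-1}=\{1,\dots,n\}$ for all $k$.

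Given a partition into $N$ blocks, taking the block with the largest gradient norm is greedy with $\theta=N^{-1/2}$. Visiting the blocks in turn, and keeping the current block after a rejected trial, is $N$-cyclic.

### 3.2 Cubic model and block update

For a block $I$ and a weight $\lambda>0$, define
$$q(s)=\nabla_If(x_k)^Ts+\tfrac12s^T\nabla_I^2f(x_k)s,\qquad m(s)=q(s)+\tfrac\lambda6\|s\|^3.$$
A trial step $s$ must satisfy
$$\|\nabla m(s)\|\le\tau\|s\|^2\quad\text{and}\quad m(s)\le m(\hat s),\tag{3}$$
where
$$\hat s=-\min\Biggl\{\frac{\beta}{\|\nabla_I^2f(x_k)\|},\sqrt{\frac{3\beta}{\lambda\|\nabla_If(x_k)\|}}\Biggr\}\nabla_If(x_k).$$
Every global minimizer of $m$ satisfies (3).

> **Algorithm 1** (IBCN for $\alpha=0$, IBCN$^+$ for $\alpha=1$)
>
> Choose $0<\sigma^{\min}\le\sigma_0$, $0<\eta_1\le\eta_2<1$, $0<\gamma_1\le1<\gamma_2\le\gamma_3$, $\tau\ge0$ and $\beta\in(0,1)$. Set $\sigma=\sigma_0$ and $k=0$. Repeat:
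>
> 1. Select a block $I$ and set $\lambda=(k+1)^\alpha\sigma$.
> 2. Compute $s$ satisfying (3), and set $\rho=\bigl(f(x_k+U_Is)-f(x_k)\bigr)/q(s)$.
> 3. Replace $\sigma$ by a number in $[\max\{\sigma^{\min},\gamma_1\sigma\},\sigma]$ if $\rho\ge\eta_2$, in $[\sigma,\gamma_2\sigma]$ if $\eta_1\le\rho<\eta_2$, and in $[\gamma_2\sigma,\gamma_3\sigma]$ if $\rho<\eta_1$.
> 4. If $\rho\ge\eta_1$, accept the step: set $(I_k,\lambda_k,s_k)=(I,\lambda,s)$ and $x_{k+1}=x_k+U_Is$, and increase $k$ by one.

When $\nabla_If(x_k)=0$, we accept $s=0$ and leave $\sigma$ unchanged. We write
$$g_k=\nabla f(x_k),\qquad d_k=f(x_k)-f(x_{k+1}),\qquad K_\epsilon=\min\{k:\|g_k\|<\epsilon\}.$$

The next proposition collects estimates from [3, Section 4.1]. We repeat the short proof to cover $\alpha=1$.

**Proposition 2.** *Let $\sigma^{\max}=\max\{\sigma_0,\gamma_3L/(1-\eta_2)\}$. Then $\sigma$ stays in $[\sigma^{\min},\sigma^{\max}]$, and $k$ accepted steps require $\mathcal O(k+1)$ trials. Moreover,*

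$$d_k\ge\tfrac{\eta_1}6\lambda_k\|s_k\|^3,\tag{4}$$

$$\bigl\|\nabla_{I_k}f(x_{k+1})+\tfrac{\lambda_k}2\|s_k\|s_k\bigr\|\le\bigl(\tau+\tfrac L2\bigr)\|s_k\|^2,\tag{5}$$

*and, if $\nabla_{I_k}f(x_k)\ne0$,*

$$d_k\ge\eta_1(1-\beta)\min\Biggl\{\frac{\beta\|\nabla_{I_k}f(x_k)\|^2}{\|\nabla^2_{I_k}f(x_k)\|},\sqrt{\frac{3\beta}{\lambda_k}}\,\|\nabla_{I_k}f(x_k)\|^{3/2}\Biggr\}.\tag{6}$$

*Proof.* The quadratic and cubic terms of $m(\hat s)$ are each at most $\frac\beta2\|\hat s\|\|\nabla_If(x_k)\|$. Hence (3) gives
$$-q(s)\ge(1-\beta)\|\hat s\|\|\nabla_If(x_k)\|+\tfrac\lambda6\|s\|^3,$$
which proves (4) and (6). Inequality (5) follows from (1) and the first condition in (3). By (2),
$$1-\rho\le\frac{L\|s\|^3}{6|q(s)|}\le\frac L\lambda\le\frac L\sigma.\tag{7}$$
Thus $\sigma$ does not increase when $\sigma\ge L/(1-\eta_2)$, and so $\sigma\le\sigma^{\max}$. Finally, a rejection multiplies $\sigma$ by at least $\gamma_2>1$ and an acceptance multiplies it by at least $\gamma_1$. This bounds the number of trials. $\square$

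## 4 Convergence analysis

We write $X\lesssim Y$ if $X\le CY$, where $C$ depends only on $L,\Delta,B_0$, on the parameters of Algorithm 1, and on $\theta$ or $N$. In particular, $\sum_kd_k\le\Delta$ and $\|s_k\|^3\lesssim d_k\lesssim1$.

### 4.1 Global convergence

The missing Hessian bound is replaced by
$$M_k=1+B_0+L\sum_{j<k}\|s_j\|\ \ge\ \max\{1,\|\nabla^2f(x_k)\|\}.$$

**Lemma 3.** *We have*
$$M_k\lesssim(k+1)^{(2-\alpha)/3}\qquad\text{and}\qquad\sum_{k\ge0}\Bigl(\frac{M_k}{k+1}\Bigr)^3\lesssim1.$$

*Proof.* By (4), $\sum_j(j+1)^\alpha\|s_j\|^3\lesssim1$. Hölder's inequality then gives
$$\sum_{j<k}\|s_j\|\lesssim\Bigl(\sum_{j<k}(j+1)^{-\alpha/2}\Bigr)^{2/3}\lesssim k^{(2-\alpha)/3}.$$
For the second claim, apply Hardy's inequality [6, Theorem 326],
$$\sum_{k\ge1}\Bigl(\frac1k\sum_{j<k}a_j\Bigr)^3\le\frac{27}8\sum_{j\ge0}a_j^3\qquad(a_j\ge0),$$
with $a_j=\|s_j\|$. $\square$

For cyclic selection we must control how much one step changes the whole gradient. The obvious estimate $\|g_{k+1}-g_k\|\lesssim M_k\|s_k\|$ is too weak. Lemma 1 lets us replace $M_k$ by its square root.

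**Proposition 4.** *For every $k$,*
$$|\nabla_{I_k}f(x_k)^Ts_k|\lesssim d_k\qquad\text{and}\qquad\|g_{k+1}-g_k\|^2\lesssim M_k\bigl(d_k+\|s_k\|^2\bigr).$$

*Proof.* Let $y=U_{I_k}s_k$ and $H=\nabla^2f(x_k)$. By (5) and (4), $|g_{k+1}^Ty|\lesssim\lambda_k\|s_k\|^3\lesssim d_k$. Therefore (1) and (2) give, respectively,
$$|g_k^Ty+y^THy|\lesssim d_k,\qquad|g_k^Ty+\tfrac12y^THy|\lesssim d_k.$$
It follows that $|g_k^Ty|\lesssim d_k$ and $|y^THy|\lesssim d_k$.

By Lemma 1, the matrix $A=H+\nu\,\mathrm{Id}$ is positive semidefinite. Hence
$$\|Ay\|^2\le\|A\|\,y^TAy\lesssim M_k\bigl(d_k+\|s_k\|^2\bigr).$$
By (1), $\|g_{k+1}-g_k\|\le\|Ay\|+\nu\|s_k\|+\frac L2\|s_k\|^2$. The second claim follows because $\|s_k\|\lesssim1\le M_k$. $\square$

We now bound the gradient in terms of
$$E_k=M_kd_k+\lambda_k^{2/3}d_k^{4/3}.$$

**Proposition 5.** *For any selection of blocks, $\|\nabla_{I_k}f(x_k)\|^2\lesssim E_k$. Moreover:*

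1. *under the greedy rule, $\|g_k\|^2\lesssim E_k$;*
2. *under the $2$-cyclic rule, $\|g_{k+1}\|^2\lesssim E_k+E_{k+1}$;*
3. *under the $N$-cyclic rule, $\|g_k\|^2\lesssim\sum_{j=k}^{k+N-1}\bigl(E_j+M_j\|s_j\|^2\bigr)$.*

*Proof.* The first assertion is a rearrangement of (6), and it implies item 1.

By (5) and (4),
$$\|\nabla_{I_k}f(x_{k+1})\|^2\lesssim\lambda_k^2\|s_k\|^4\lesssim\lambda_k^{2/3}d_k^{4/3}.$$
This gives item 2, since $I_k\cup I_{k+1}$ contains every index.

For item 3, write
$$\|g_k\|\le\sum_{j=k}^{k+N-1}\|\nabla_{I_j}f(x_k)\|\le\sum_{j=k}^{k+N-1}\Bigl(\|\nabla_{I_j}f(x_j)\|+\sum_{i=k}^{j-1}\|g_{i+1}-g_i\|\Bigr)$$
and apply Proposition 4. $\square$

For IBCN the weights $\lambda_k$ are bounded, so
$$E_k\lesssim M_kd_k\qquad\text{and}\qquad E_k+M_k\|s_k\|^2\lesssim M_kd_k^{2/3}.\tag{8}$$

**Theorem 6.** *For IBCN with the greedy or the $N$-cyclic rule,*
$$\sum_{k\ge0}\frac{\|\nabla f(x_k)\|^2}{k+1}\lesssim1.$$
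*In particular, $\liminf_k\|\nabla f(x_k)\|=0$.*

*Proof.* If $k\le j<k+N$, then $j+1\le N(k+1)$. Proposition 5, (8), Hölder's inequality and Lemma 3 thus give
$$\sum_k\frac{\|g_k\|^2}{k+1}\lesssim\sum_j\frac{M_j}{j+1}\,d_j^{2/3}\le\Bigl(\sum_j\Bigl(\frac{M_j}{j+1}\Bigr)^3\Bigr)^{1/3}\Delta^{2/3}\lesssim1.\qquad\square$$

### 4.2 Worst-case iteration complexity

We first treat the original method.

**Theorem 7.** *Let $\epsilon\in(0,1]$. For IBCN:*

1. *under the greedy rule with $|I_k|=1$ for all $k$, we have $K_\epsilon\lesssim\epsilon^{-3}$;*
2. *under the greedy or the $2$-cyclic rule, we have $K_\epsilon\lesssim\epsilon^{-6}$;*
3. *under the $N$-cyclic rule, we have $\log(K_\epsilon+1)\lesssim\epsilon^{-2}$.*

*Proof.* Theorem 6 gives item 3 and shows that $K_\epsilon$ is finite in all cases.

For item 2, Proposition 5, (8) and Lemma 3 yield
$$(K_\epsilon-1)\epsilon^2\lesssim\sum_{k<K_\epsilon}M_kd_k\lesssim K_\epsilon^{2/3}.$$

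For item 1, the step is a scalar. Hence Proposition 4 gives
$$\theta\epsilon|s_k|\le|\nabla_{I_k}f(x_k)s_k|\lesssim d_k\qquad(k<K_\epsilon).$$
Summing, we obtain $M_k\lesssim\epsilon^{-1}$ for these $k$. Then $\epsilon^2\lesssim M_kd_k\lesssim d_k/\epsilon$, and summing once more gives $K_\epsilon\epsilon^3\lesssim1$. $\square$

**Remark 1.** Suppose that, conditionally on the past, each index belongs to $I_k$ with probability at least $\pi>0$. Then
$$\pi\,\mathbb E\|g_k\|^2\le\mathbb E\|\nabla_{I_k}f(x_k)\|^2.$$
The proof of item 2 gives $\mathbb E\min_{k<K}\|g_k\|^2\lesssim\pi^{-1}K^{-1/3}$. Random selection therefore has the same exponent $6$.

A growing weight shortens the path of the iterates, and this removes the difference between the two rules.

**Theorem 8.** *Let $\epsilon\in(0,1]$. For IBCN$^+$ with the greedy or the $N$-cyclic rule, $K_\epsilon\lesssim\epsilon^{-3}$.*

*Proof.* Put $N=1$ for the greedy rule, and let $K\ge1$. Consider the $K$ disjoint windows $\{iN,\dots,iN+N-1\}$ with $K\le i<2K$. One of them has total decrease at most $\Delta/K$. For $j$ in this window,
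$$K\lesssim\lambda_j\lesssim K,\qquad d_j\lesssim K^{-1},\qquad\|s_j\|\lesssim K^{-2/3},\qquad M_j\lesssim K^{1/3},$$
where the last two bounds come from (4) and Lemma 3. Thus $E_j+M_j\|s_j\|^2\lesssim K^{-2/3}$. By Proposition 5, $\min_{k<2KN}\|g_k\|\lesssim K^{-1/3}$. $\square$

## 5 Worst-case examples

We now show that every bound in Theorems 7 and 8 is sharp. Fix arbitrary parameters of Algorithm 1 and arbitrary $L,\Delta,B_0>0$. An *instance* is a pair $(f,x_0)$ satisfying Assumption 1. Below, $\epsilon$ is sufficiently small and $c>0$ does not depend on $\epsilon$ or $k$.

Running the algorithm on $\kappa f$ is the same as running it on $f$ with $\sigma^{\min},\sigma_0,\tau$ divided by $\kappa$. It therefore suffices to construct, for arbitrary parameters, examples in which $L,\Delta,B_0$ are absolute constants. In the proofs, these letters denote such constants.

For a vector $z$ of any length, let $R(z)=(1+\|z\|^2)^{1/2}$. Fix an odd $C^\infty$ function $\chi$ such that
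$$0\le\chi'\le1,\qquad\chi(t)=t\ \text{ on }[-2,2],\qquad\chi\ \text{ is constant on }[3,\infty).$$

Call a function *tame* if its values, its first two derivatives and the Lipschitz constant of its Hessian are bounded by absolute constants. Products of tame functions are tame. So is $\chi\circ\phi$, whenever $\phi'$, $\phi''$ and the Lipschitz constant of $\phi''$ are bounded by absolute constants.

The next lemma is proved in Appendix A. Part (b) follows the Hermite interpolation technique of Cartis, Gould and Toint [2].

**Lemma 9.**

*(a) If $Q$ is a homogeneous polynomial of degree $j$ and $\kappa+j\le3$, then $R(z)^\kappa Q(z)$ has bounded third derivatives. So does the function $(u,t,w)\mapsto R(u,t)^{3/2}\,u\,\chi\bigl(w/R(u,t)\bigr)$.*

*(b) Let $0=z_0<z_1<\cdots$ tend to infinity, with $h_j=z_{j+1}-z_j\le1$. Let $c_j\in(0,1]$ satisfy $|c_{j+1}-c_j|\le3h_j^2$. There is an increasing $C^2$ function $\phi$ such that $\chi\circ\phi$ is tame, $\phi(0)=0$, and*
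$$\phi'(z_j)=c_j,\qquad\phi''(z_j)=0,\qquad\phi(z_{j+1})-\phi(z_j)=\tfrac12h_j(c_j+c_{j+1}).$$

Each objective below is the sum of a tame function and a fixed nonnegative function whose terms are covered by Lemma 9(a). Each starting point lies in the unit ball. Assumption 1 thus holds with absolute constants.

### 5.1 Single coordinates

The first example is a diagonal valley of slope about $\epsilon$ and length about $\epsilon^{-1}$. Its transversal curvature grows linearly along the way.

**Theorem 10.** *There is an instance with $n=2$ on which every run with $|I_k|=1$ has $K_\epsilon\ge c\,\epsilon^{-3}$. This holds for any order of the coordinates and any choice of positive weights $\lambda$ in Step 1.*

*Proof.* Write $x=(y_1,y_2)$, $v=y_1+y_2$, $w=y_1-y_2$ and $r=R(v,w)$. Take
$$f(x)=\tfrac12rw^2-\chi(\epsilon v),$$
and start from $v=0$, $w=\epsilon$. The partial derivatives in the variables $(v,w)$ satisfy
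$$f_w=rw+\frac{w^3}{2r},\qquad|f_v+\epsilon\chi'(\epsilon v)|\le\tfrac12w^2.\tag{9}$$

We claim that $r|w|\le2\epsilon$ at every iterate. This holds at $x_0$. Assume it at $x_k$, mark values at $x_{k+1}$ by a plus sign, and put $s=s_k$. Note that $|v^+-v|=|w^+-w|=|s|$.

If $(w^+-w)w^+\le0$, then $|w^+|=|w|-|s|$ and $r^+\le r+|s|$. Since $|w|\le r$, we get $r^+|w^+|\le r|w|$.

Suppose instead that $(w^+-w)w^+>0$. From $d_k\ge0$ and $|s|\le2\epsilon+|w^+|$,
$$\tfrac12(w^+)^2\le\tfrac12rw^2+\epsilon|s|\le4\epsilon^2+\epsilon|w^+|.$$
Hence $|w^+|\le4\epsilon$ and $|s|\le6\epsilon$. Inequality (5) holds for every $\lambda_k>0$, and together with (9) it gives
$$\bigl(\tau+\tfrac L2\bigr)|s|^3\ge s\,\nabla_{I_k}f(x_{k+1})\ge|s|\Bigl(r^+|w^+|-\epsilon-\tfrac12(w^+)^2\Bigr).$$
Thus $r^+|w^+|\le\epsilon+\mathcal O(\epsilon^2)\le2\epsilon$, which proves the claim.

Let $\bar r=\min\{r,r^+\}$. The claim gives $|s|\le4\epsilon/\bar r$, and we also have $|v|+|v^+|\le2\bar r+|s|$. Therefore
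$$(v^+)^2-v^2\le8\epsilon+16\epsilon^2\le16\epsilon.$$
For $k\le\epsilon^{-3}/16$ we obtain $|\epsilon v|\le1$ at $x_k$. Then (9) yields
$$\|g_k\|\ge\sqrt2\,|f_v|\ge\sqrt2(\epsilon-2\epsilon^2)\ge\epsilon.\qquad\square$$

### 5.2 Blocks of two variables

We now give each block a second variable, along which the objective is almost flat. Cubic steps move this variable a long way, and the valley narrows as it moves.

**Theorem 11.** *There is an instance with $n=4$ on which every run of IBCN with blocks in $\{\{1,2\},\{3,4\}\}$ has $K_\epsilon\ge c\,\epsilon^{-6}$.*

The statement covers greedy, cyclic and random selection between the two blocks, all inexact steps allowed by (3), and all admissible updates of $\sigma$.

*Proof.* Write $x=(y_1,t_1,y_2,t_2)$, $v=y_1+y_2$, $w=y_1-y_2$ and $r=R(w,t_1,t_2)$. For $\mu\in(0,1]$, take
$$f(x)=\tfrac12rw^2-\chi(\epsilon v)-\phi(t_1)-\phi(t_2),\qquad\phi(t)=\chi\Bigl(\mu\int_0^tR(\xi)^{-2/3}\,d\xi\Bigr).$$
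Start from $v=t_1=t_2=0$, $w=\epsilon$. The constants $L$ and $\Delta$ do not depend on $\mu$. By (4) and (5),
$$d_k\ge a\|s_k\|^3,\qquad\|\nabla_{I_k}f(x_{k+1})\|\le b\|s_k\|^2,\tag{10}$$
where $a=\eta_1\sigma^{\min}/6$ and $b=\tau+(\sigma^{\max}+L)/2$. Set
$$\mu=2b\,(17/a)^{2/3}\epsilon^{4/3},\qquad T=(3\mu)^{-3},\qquad\bar k=\bigl\lfloor(a/\Delta)^{1/2}T^{3/2}\bigr\rfloor.$$
Then $\bar k\ge c\,\epsilon^{-6}$. For $k\le\bar k$, Hölder's inequality gives
$$\sum_{j<k}\|s_j\|\le k^{2/3}(\Delta/a)^{1/3}\le T.$$
Since $\mu\int_0^T\xi^{-2/3}d\xi=1$, these iterates satisfy
$$|\phi(t_i)|\le1,\qquad\phi'(t_i)=\mu R(t_i)^{-2/3}\ge\mu r^{-2/3}\qquad(i=1,2).\tag{11}$$

Let $k<\bar k$, and assume that $r|w|\le2\epsilon$ at $x_k$, as is true at $x_0$. Let $(y,t)$ be the selected block, and mark values at $x_{k+1}$ by a plus sign. We prove that
$$r^+|w^+|\le2\epsilon\qquad\text{and}\qquad2\epsilon|v^+-v|\le\phi(t^+)-\phi(t).\tag{12}$$

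We have $|v^+-v|\le|w|+|w^+|$ and $\epsilon|w^+|-\frac12r^+(w^+)^2\le\epsilon^2/(2r^+)$. Consequently,
$$a\|s_k\|^3\le d_k\le\frac{4\epsilon^2}r+\frac{\epsilon^2}{2r^+}+\phi(t^+)-\phi(t).\tag{13}$$
The right-hand side is at most $5\epsilon^2+\mu\|s_k\|$, so $\|s_k\|=\mathcal O(\epsilon^{2/3})$. For small $\epsilon$, it follows that $b\|s_k\|^2\le\epsilon$ and $r/2\le r^+\le3r/2$.

The derivative with respect to $y$ is $f_v\pm f_w$, where $|f_v|\le\epsilon$ and $|f_w|\ge r|w|$ everywhere. Hence (10) gives $r^+|w^+|\le2\epsilon$, which is the first part of (12). It also follows that $|v^+-v|\le6\epsilon/r$.

For the derivative with respect to $t$, (10) and (11) give
$$b\|s_k\|^2\ge\mu(r^+)^{-2/3}-\tfrac12(w^+)^2\ge(\mu-2\epsilon^2)(r^+)^{-2/3}\ge\tfrac12\mu r^{-2/3}.$$
By the choice of $\mu$, this means that $a\|s_k\|^3\ge17\epsilon^2/r$. Now (13) yields
$$\phi(t^+)-\phi(t)\ge12\epsilon^2/r\ge2\epsilon|v^+-v|,$$
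which completes the proof of (12).

By induction, (12) holds for all $k<\bar k$. Summing its second inequality, we find that $2\epsilon|v|\le\phi(t_1)+\phi(t_2)\le2$ at each $x_k$ with $k\le\bar k$. At these points $f_v=-\epsilon$, so $\|g_k\|\ge\sqrt2\,\epsilon$. $\square$

**Remark 2.** The proof uses nothing about the method except (10). These are the two inequalities behind the $\mathcal O(\epsilon^{-3/2})$ bound for the selected block. Any method that obtains that bound in this way, on these two blocks, needs $\Omega(\epsilon^{-6})$ iterations for the whole gradient.

**Remark 3.** A larger $\theta$ does not help. At $x_0$ the gradient of the first block is $\mathcal O(\epsilon^{4/3})$, and after each of the first $\bar k$ steps so is that of the block just updated. The other block therefore satisfies the greedy rule for any prescribed $\theta<1$ once $\epsilon$ is small.

### 5.3 Cyclic selection

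As in Powell's classical example [11], the large partial derivative will never belong to the block about to be updated. Here the iterates also drift away from the origin. At distance $t$, the Hessian can contain a submatrix close to
$$\begin{pmatrix}t&\sqrt t\\ \sqrt t&0\end{pmatrix}$$
without violating Lemma 1. A step of length $h=\epsilon/\sqrt t$ in the second variable then changes the first partial derivative by $\epsilon$. It lowers $f$ by only about $h^3=\epsilon^2h/t$, so reaching distance $t$ lowers $f$ by about $\epsilon^2\log t$.

Call a run of IBCN *exact* if every step globally minimizes its model, $\rho\ge\eta_2$ at every nonzero step, and $\sigma$ is kept equal to $\sigma_0$. Such a run is admissible for all parameter values. The models in the next two proofs are strictly convex, so the exact run is the only possible one when $\tau=0$ and $\sigma_0=\sigma^{\min}$.

**Theorem 12.** *Let $n=6$, and visit the blocks $\{1,2\},\{3,4\},\{5,6\}$ in turn.*

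1. *There is an instance with an exact run such that $K_\epsilon\ge\exp(c\,\epsilon^{-2})$.*
2. *For each $p\in(1/2,1]$, there is a single instance with an exact run such that $\|\nabla f(x_k)\|\ge c\,(\log(k+2))^{-p}$ for all $k\ge0$.*

*Both statements also hold when the six coordinates are visited one at a time.*

By Theorem 6, item 2 is false for $p=1/2$.

*Proof.* Put $p=0$ for item 1, and define
$$\psi(z)=\epsilon\,(1+\log R(z))^{-p},\qquad W(\xi,\zeta)=R(\xi,\zeta)^{1/2}(\xi-\zeta).$$
The function $\psi$ is tame and nonincreasing on $[0,\infty)$, and $\log\psi$ is $1$-Lipschitz.

*The step lengths.* Let $z_0=0$, and let $z_{j+1}>z_j$ be the solution of
$$W(z_{j+1},z_j)=\psi(z_j).$$
It exists and is unique because $W(\cdot,z_j)$ increases from $0$ to $\infty$ on $[z_j,\infty)$. With $r_j=R(z_{j+1},z_j)$, we have
$$h_j:=z_{j+1}-z_j=\psi(z_j)\,r_j^{-1/2}.$$
Thus $h_j$ is decreasing and $h_j\le\epsilon$. Also $z_j\to\infty$, since otherwise $h_j$ would be bounded away from zero. From $r_{j+1}\le(1+2\epsilon)r_j$ and $\psi(z_{j+1})\ge e^{-\epsilon}\psi(z_j)$, we get
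$$1-4\epsilon\le h_{j+1}^2/h_j^2\le1.\tag{14}$$
For small $\epsilon$, Lemma 9(b) therefore applies with $c_j=\sigma_0h_j^2/2$. Let $\phi$ be the resulting function.

*The objective.* Write $x=(t_1,u_1,t_2,u_2,t_3,u_3)$ and let $x_0=0$. Define
$$P(u,\xi,\zeta)=\tfrac12\bigl(R(u,\xi,\zeta)^{1/2}u+\xi-\zeta\bigr)^2-\tfrac12\chi(\xi-\zeta)^2,$$
$$f(x)=P(u_1,t_2,t_3)+P(u_2,t_1,t_3)+P(u_3,t_1,t_2)-\psi(t_3)\chi(u_2)-\sum_{i=1}^3\chi(\phi(t_i)).$$
When $|\xi-\zeta|<2$, we have
$$P(0,\xi,\zeta)=0,\qquad\partial_uP(0,\xi,\zeta)=W(\xi,\zeta),\qquad\partial_u^2P(0,\xi,\zeta)=R(\xi,\zeta).$$
Consider the points with $u_1=u_2=u_3=0$, all $|t_i-t_l|<2$, and all $|\phi(t_i)|<2$. At these points,
$$f=-\sum_i\phi(t_i),\qquad\nabla_uf=\bigl(W(t_2,t_3),\ W(t_1,t_3)-\psi(t_3),\ W(t_1,t_2)\bigr).\tag{15}$$
The $i$th entry of $\nabla_uf$ does not depend on $t_i$. Hence the Hessian of block $i$ is $\operatorname{diag}(-\phi''(t_i),D_i)$ for some $D_i\ge1$.

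*The iterates.* Let $J$ satisfy $\phi(z_J)\le1$. We claim that, for $j<J$, the iterates have $u_1=u_2=u_3=0$ and are given by the following table. Its third column follows from the second by (15).

| $k$ | $(t_1,t_2,t_3)$ | $\nabla_uf(x_k)$ | Block to be updated |
|---|---|---|---|
| $3j$ | $(z_j,z_j,z_j)$ | $(0,-\psi(z_j),0)$ | 1 |
| $3j+1$ | $(z_{j+1},z_j,z_j)$ | $(0,0,\psi(z_j))$ | 2 |
| $3j+2$ | $(z_{j+1},z_{j+1},z_j)$ | $(\psi(z_j),0,0)$ | 3 |

In each row, the block $i$ to be updated has $t_i=z_j$ and $\partial_{u_i}f=0$. Its model is
$$m(s_t,s_u)=-\tfrac12\sigma_0h_j^2\,s_t+\tfrac12D_is_u^2+\tfrac{\sigma_0}6\|s\|^3.$$
This function is strictly convex, and its minimizer $(h_j,0)$ leads to the next row. By Lemma 9(b) and (14),
$$\rho=\frac{c_j+c_{j+1}}{2c_j}\ge1-2\epsilon\ge\eta_2.$$
The claim follows by induction. We conclude that
$$\|g_k\|\ge\psi(z_{\lfloor k/3\rfloor})\ \text{ for all }k<3J,\qquad\text{provided that }\ \frac{\sigma_0}2\sum_{j<J}h_j^3\le1,\tag{16}$$
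since the last expression is an upper bound for $\phi(z_J)$.

*Item 1.* Here $\psi\equiv\epsilon$. Since $r_j\ge z_{j+1}\ge(j+1)h_j$, we have
$$h_j^3=\epsilon^2h_j/r_j\le\epsilon^2/(j+1).$$
So (16) applies with $J=\lfloor\exp(2/(\sigma_0\epsilon^2)-1)\rfloor$, and $K_\epsilon\ge3J$.

*Item 2.* For $z\in[z_j,z_{j+1}]$, we have $\psi(z_j)\le2\psi(z)$ and $r_j\ge R(z)$. Hence
$$\sum_{j\ge0}h_j^3=\sum_{j\ge0}\frac{h_j\psi(z_j)^2}{r_j}\le4\epsilon^2\int_0^\infty\frac{dz}{R(z)(1+\log R(z))^{2p}}.$$
The integral is finite because $p>1/2$. For one fixed small $\epsilon$, (16) thus applies to every $J$. Since $z_j\le j$, we obtain $\|g_k\|\ge\psi(k)$ for all $k$.

*Single coordinates.* The steps in $t_i$ are unchanged. The steps in $u_i$ are zero, because $\partial_{u_i}f$ still vanishes after $t_i$ has moved. The same points are therefore visited, each at most twice. $\square$

### 5.4 Unbounded gradients under greedy selection

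With a Hessian bounded on the level set, greedy IBCN satisfies $\nabla f(x_k)\to0$ [3]. The last example shows that the limit inferior in Theorem 6 cannot be replaced by a limit.

**Theorem 13.** *Let $n=3$, and select whichever of the blocks $\{1\}$ and $\{2,3\}$ has the larger gradient norm. There is an instance with an exact run such that $\limsup_k\|\nabla f(x_k)\|=\infty$.*

*Proof.* Fix a small $\epsilon$ and let
$$h(z)=\epsilon\sum_{i\ge1}2^{-i}e^{-|z-8^i|},\qquad z_0=0,\qquad h_j=h(z_j),\qquad z_{j+1}=z_j+h_j.$$
We have $0<h\le\epsilon$ and $\int_{\mathbb R}h=2\epsilon$, and $\log h$ is $1$-Lipschitz. It follows that
$$z_j\to\infty,\qquad|h_{j+1}-h_j|\le2h_j^2,\qquad\sum_jh_j^2\le4\epsilon.$$
Put $c_j=\sigma_0h_j^2/2$. Lemma 9(b) gives a function $\phi_1$ with slopes $h_j+c_j$ and a function $\phi_2$ with slopes $c_j$. On $[0,\infty)$ both are $\mathcal O(\sum_jh_j^2)$, and hence at most $1$.

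Write $x=(t_1,u,t_2)$, $w=t_1-t_2$ and $r=R(u,t_1)$. Take $x_0=0$ and
$$f(x)=\tfrac12ru^2+r^{3/2}u\,\chi(w/r)+\tfrac12w^2-\chi(\phi_1(t_1))-\chi(\phi_2(t_2)).$$
The first three terms have a nonnegative sum, because $|r\chi(w/r)|\le|w|$. For $|w|<2$, this sum equals $\frac12(\sqrt r\,u+w)^2$.

We claim that $x_{2j}=(z_j,0,z_j)$ and $x_{2j+1}=(z_{j+1},0,z_j)$. With $r=R(z_{j+1})$, the gradients at these points are
$$g_{2j}=(-h_j-c_j,\ 0,\ -c_j),\qquad g_{2j+1}=\bigl(h_j-h_{j+1}-c_{j+1},\ \sqrt r\,h_j,\ -h_j-c_j\bigr).$$
The first entry of $g_{2j+1}$ is $\mathcal O(h_j^2)$. So the rule selects $\{1\}$ at $x_{2j}$ and $\{2,3\}$ at $x_{2j+1}$. The corresponding block Hessians are
$$1\qquad\text{and}\qquad\begin{pmatrix}r&-\sqrt r\\-\sqrt r&1\end{pmatrix}.$$
Both are positive semidefinite, so the models are strictly convex. Their gradients vanish at $s=h_j$ and $s=(0,h_j)$, respectively. In both cases $|q(s)|\ge h_j^2/2$, and (7) gives $\rho\ge1-Lh_j/3\ge\eta_2$. The claim follows by induction.

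For every $i\ge1$, some $j$ satisfies $|z_j-8^i|\le1$. For this $j$,
$$\|g_{2j+1}\|\ge\sqrt r\,h_j\ge\sqrt{8^i-1}\;\epsilon\,2^{-i}e^{-1},$$
which tends to infinity with $i$. $\square$

## 6 Conclusions

Under the assumptions of the full cubic Newton method, greedy IBCN has worst-case complexity $\Theta(\epsilon^{-3})$ for single coordinates and $\Theta(\epsilon^{-6})$ for general blocks. Cyclic selection over three or more blocks has complexity $\exp(\Theta(\epsilon^{-2}))$. The last two orders are caused by long steps in nearly flat directions, which increase the coupling between blocks. A linearly growing regularization weight limits these steps and gives $\Theta(\epsilon^{-3})$ for both rules.

The lower bounds differ in their robustness. Theorems 10 and 11 hold for every admissible run on the given blocks. Theorems 12 and 13 concern exact steps from one starting point, and we do not claim that they persist under perturbations. Whether a random starting point makes cyclic IBCN polynomial remains open, as do the sharp exponents for convex objectives.

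## References

[1] V. S. Amaral, R. Andreani, E. G. Birgin, D. S. Marcondes and J. M. Martínez. On complexity and convergence of high-order coordinate descent algorithms for smooth nonconvex box-constrained minimization. *J. Global Optim.* 84, 2022.

[2] C. Cartis, N. I. M. Gould and Ph. L. Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. *SIAM J. Optim.* 20, 2010.

[3] A. Cristofari. Block cubic Newton with greedy selection. arXiv:2407.18150.

[4] Y. Diouane, M. L. Habiboullah and D. Orban. Complexity of trust-region methods in the presence of unbounded Hessian approximations. arXiv:2408.06243.

[5] N. Doikov and P. Richtárik. Randomized block cubic Newton method. *ICML*, 2018.

[6] G. H. Hardy, J. E. Littlewood and G. Pólya. *Inequalities*, 2nd ed. Cambridge University Press, 1952.

[7] G. Leconte and D. Orban. Complexity of trust-region methods with unbounded Hessian approximations for smooth and nonsmooth optimization. arXiv:2312.15151.

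[8] Yu. Nesterov and B. T. Polyak. Cubic regularization of Newton method and its global performance. *Math. Program.* 108, 2006.

[9] J. Nutini, I. Laradji and M. Schmidt. Let's make block coordinate descent converge faster: faster greedy rules, message-passing, active-set complexity, and superlinear convergence. *J. Mach. Learn. Res.* 23, 2022.

[10] V. Patel and A. S. Berahas. Gradient descent in the absence of global Lipschitz continuity of the gradients. arXiv:2210.02418.

[11] M. J. D. Powell. On search directions for minimization algorithms. *Math. Program.* 4, 1973.

[12] J. Zhang and M. Hong. First-order algorithms without Lipschitz gradient: a sequential local optimization approach. arXiv:2010.03194.

[13] J. Zhao, A. Lucchi and N. Doikov. Cubic regularized subspace Newton for non-convex optimization. *AISTATS*, 2025.

## Appendix A. Regularity of the examples

*Proof of Lemma 9.* (a) The function $(\xi,z)\mapsto\|(\xi,z)\|^\kappa Q(z)$ is smooth away from the origin and positively homogeneous of degree $\kappa+j\le3$. Its third derivatives are homogeneous of nonpositive degree and bounded on the unit sphere. They are therefore bounded on the hyperplane $\xi=1$, where the function equals $R(z)^\kappa Q(z)$.

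For the second function, let $\varrho=\|(\xi,u,t)\|$. Then $\varrho^{3/2}u\,\chi(w/\varrho)$ is smooth for $\varrho>0$ and positively homogeneous of degree $5/2$ in $(\xi,u,t,w)$. The cone $|w|\le4\varrho$ meets the unit sphere in a compact subset of $\{\varrho>0\}$. The preceding argument thus bounds the third derivatives on the set $|w|\le4R(u,t)$. On the open set $|w|>3R(u,t)$, the function equals $\pm\chi(3)R(u,t)^{3/2}u$, which is covered by the first assertion.

(b) Let $\phi(0)=0$, let $\phi'=c_0$ on $(-\infty,0]$, and set
$$\phi'(z_j+\xi h_j)=c_j+(c_{j+1}-c_j)(3\xi^2-2\xi^3),\qquad\xi\in[0,1].$$
Then $0<\phi'\le1$, and $\phi''$ is continuous and vanishes at every $z_j$. On $(z_j,z_{j+1})$,
$$|\phi''|\le\frac{3|c_{j+1}-c_j|}{2h_j}\le\frac92,\qquad|\phi'''|\le\frac{6|c_{j+1}-c_j|}{h_j^2}\le18.$$
Hence $\chi\circ\phi$ is tame. The formula for $\phi(z_{j+1})-\phi(z_j)$ follows from $\int_0^1(3\xi^2-2\xi^3)\,d\xi=\frac12$. $\square$
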